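\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Asymptotically optimum lattice quantization for a given number of trellis states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lattice over a $q$-ary linear code can be searched by the Viterbi
algorithm on a trellis with some number $S$ of states. Kudryashov and
Yurkov showed that, with no limit on $S$, the normalized second moment
(NSM) of such lattices can approach a constant $G_\infty(q)$, which tends
to $1/(2\pi e)$ as $q\to\infty$.

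We find the best NSM as $S\to\infty$, for trellises with two coordinates
per branch. For every fixed prime $q$ it is
$G_\infty(q)(1+(\kappa_q+o(1))/\ln^2S)$, where $\kappa_q$ is the exit rate
of a Brownian motion from a randomly moving strip. Over all lattices it is
\[
\frac1{2\pi e}\left(1+\frac{\pi^2}{2(\ln S+3\ln\ln S+O(1))^2}\right),
\]
and time-varying convolutional codes achieve this whenever $S$ is a power
of a prime $q\ge3\ln\ln S$. Hence the least number of states with which a
lattice reaches NSM $(1+\varepsilon)/(2\pi e)$ is, for small $\varepsilon$
and up to a constant factor, $\varepsilon^{3/2}e^{\pi/\sqrt{2\varepsilon}}$.
The codes are obtained by random coding.
\end{abstract}

{\bf Index terms}---Convolutional codes, lattice quantization, normalized
second moment, random coding, trellis complexity, vector quantization

\section{Introduction}

Consider a memoryless source with a smooth density and squared error
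distortion. At high resolution, the rate of an entropy-coded lattice
quantizer exceeds the Shannon rate-distortion function by
\[
\tfrac12\log(2\pi eG)
\]
per sample, where $G$ is the \emph{normalized second moment} (NSM) of the
lattice. One therefore wants a lattice whose NSM is close to $1/(2\pi e)$
and whose nearest point is easy to find.

The first requirement can be met in large dimension $n$ \cite{ZF}, also by
lattices over linear codes with growing alphabets \cite{ELZ} and by polar
lattices \cite{LLLB}. Ordentlich \cite{Ord} proved that the best NSM is
within a factor $1+O(1/n)$ of that of a ball. For a fixed prime alphabet
size $q$, the main theorem of Kudryashov and Yurkov \cite{KY} gives an
achievable limit $G_\infty(q)$; for instance, $G_\infty(2)\approx0.0598$.

For the second requirement the usual tool is the Viterbi algorithm, and the
usual measure of complexity is the number $S$ of trellis states. Viterbi
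and Omura \cite{VO} proved that time-varying trellis codes approach the
rate-distortion function as $S\to\infty$. Trellis complexity of lattices
was related to packing density in \cite{For} and \cite{TB}. Its relation to
the NSM was explored by computer search in \cite{KY} and \cite{ZK}. The
theorem of \cite{KY} leaves open how many states are needed to come within
a given distance of the limit.

We answer this question by matching upper and lower bounds as $S\to\infty$.
As in the tables of \cite{KY}, states are counted after every second
coordinate. For a fixed prime $q$ we find the exact coefficient of
$1/\ln^2S$ in the excess over $G_\infty(q)$. For unrestricted lattices we
also find the next term, with a remainder $O(1/\ln^3S)$. A leading term
fixes only the logarithm of the required number of states. The finer
formula fixes the number itself up to a constant factor.

The shape of the answer is familiar from branching processes in which only
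$S$ particles are kept. Brunet and Derrida \cite{BD} predicted a speed
correction of order $1/\ln^2S$, and B\'erard and Gou\'er\'e \cite{BG} proved
it. The length $\ln S+3\ln\ln S$ was predicted by Brunet, Derrida, Mueller,
and Munier \cite{BDMM}. We borrow two ideas from this field. One is to
compute two moments in a strip of that width over times of order $\ln^3S$
\cite{BBS}, \cite{Mai}. The other is to count the instants after which a
path stays on one side of a line \cite{Pem}, \cite{BG}. Those papers treat
particular random systems, whereas our lower bounds must hold for every
lattice, however its rate is spread along the trellis. We deal with this by
an energy inequality and, for fixed $q$, by convexity. For fixed $q$ the
fractional parts of the source samples also act as a random environment
common to all paths. This brings in a constant studied by Dereich and
Lifshits \cite{DL} and by Lv \cite{Lv}.

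Section II contains the definitions and results. Section III describes the
codes. In Section IV the asymptotic formula is compared with known search
results. The proofs are in the Appendix.

\section{Code-based lattices with $S$ states}

All lattices have even dimension $2n$. We write $\vec x=(x_1,\ldots,x_n)$
with $x_t\in\R^2$. The NSM of $\Lambda$ is
\[
G(\Lambda)=\frac{\E\|\vec x\|^2}{2n\,(\det\Lambda)^{1/n}},
\]
where $\vec x$ is uniform on the Voronoi region and $\det\Lambda$ is the
volume of that region. For a prime $q$ and a linear code
$\mathcal C\subseteq\F_q^{2n}$, the Construction A lattice
$\Lambda(\mathcal C)$ is the set of integer vectors whose reduction modulo
$q$ lies in $\mathcal C$.

Let $\Lambda^t$ be the projection of $\Lambda$ on the first $t$ pairs of
coordinates. Let $\Lambda_t\subseteq\Lambda^t$ consist of the vectors that
belong to $\Lambda$ when padded with zeros. The minimal trellis has
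$[\Lambda^t:\Lambda_t]$ states at depth $t$ \cite{For}. We say that
$\Lambda$ \emph{has at most $S$ states} if this index is at most $S$ for all
$t$. Let $G^*(S)$ be the infimum of the NSM over such lattices in all even
dimensions, and $G^*_q(S)$ the infimum over those of the form
$\Lambda(\mathcal C)$ with $\mathcal C$ a $q$-ary linear code. Throughout,
\[
L=\ln S,\qquad w=L+3\ln L.
\]

For $\beta>0$ put
\[
\theta(x)=\sum_{y\in(x+\Z)\cap[-q/2,q/2)}e^{-\beta y^2},\qquad
F(\beta)=\int_0^1\ln\theta(u)\,du,\qquad
\Gamma(\beta)=\frac{e^{-1-2F(\beta)}}{2\beta}.
\]
Since $F(\beta)\le\ln q-\beta/12$, the function $\Gamma$ tends to infinity
at both ends of $(0,\infty)$. Define $G_\infty(q)=\min_\beta\Gamma(\beta)$.
Theorem 1 of \cite{KY} gives $\lim_{S\to\infty}G_q^*(S)\le G_\infty(q)$;
the notation is matched in the Appendix.

The function
\begin{equation}\label{gamma}
\gamma(x)=e^{-\beta x^2}/\theta(x),\qquad -q/2\le x<q/2,
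\end{equation}
is a probability density. Under it the fractional part $u$ of $x$ is
uniform, and $\gamma(x)$ is also the conditional probability of $x$ given
$u$. For vectors, $\gamma$ denotes the product over the coordinates. Set
\[
\sigma^2=\E\,\Var(\ln\gamma(x)\mid u)>0,\qquad
\tau^2=\Var\,\E(\ln\gamma(x)\mid u).
\]

We need the following result of Lv \cite[Theorem 2.1]{Lv}. Let $B,B'$ be
independent standard Brownian motions and $\rho\in\R$. Let $I$ be a compact
interval, and let $I_0,I_1$ be nondegenerate closed intervals in its
interior. Write $Y_t=y+B_t+\rho B'_t$. As $T\to\infty$, both
\begin{equation}\label{lv}
\begin{split}
&-T^{-1}\ln\sup_{y}\Pr(Y_t\in I\text{ for all }t\le T\mid B'),\\
&-T^{-1}\ln\inf_{y\in I_0}\Pr(Y_t\in I\text{ for all }t\le T,\ Y_T\in I_1\mid B')
\end{split}
\end{equation}
converge almost surely and in mean to $\Upsilon(\rho)/|I|^2$. The function
$\Upsilon$ is finite, even and convex, with $\Upsilon(0)=\pi^2/2$ and
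$\Upsilon(\rho)\ge\pi^2(1+\rho^2)/2$. Put
\[
\kappa(\beta)=2\sigma^2\,\Upsilon(\tau/\sigma),\qquad
\kappa_q=\min\{\kappa(\beta):\Gamma(\beta)=G_\infty(q)\}>0.
\]

\begin{theorem}\label{T1}
For every fixed prime $q$, as $S\to\infty$,
\[
G_q^*(S)=G_\infty(q)\left(1+\frac{\kappa_q+o(1)}{L^2}\right).
\]
\end{theorem}

When the alphabet is allowed to grow, even very slowly, we obtain a finer
result, and linear codes match the best of all lattices.

\begin{theorem}\label{T2}
There are absolute constants $C$ and $S_0$ such that for all $S\ge S_0$
\begin{equation}\label{main}
\left|\,2\pi e\,G^*(S)-1-\frac{\pi^2}{2(L+3\ln L)^2}\right|\le\frac C{L^3}.
\end{equation}
If, in addition, $S$ is a power of a prime $q\ge3\ln L$, then (\ref{main})
also holds for $G_q^*(S)$. The upper bounds are achieved in dimension
$O(L^4)$.
\end{theorem}

\begin{corollary}\label{Cor}
Let $S(\varepsilon)$ be the least $S$ for which some lattice with at most
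$S$ states has NSM at most $(1+\varepsilon)/(2\pi e)$. As
$\varepsilon\to0$,
\[
S(\varepsilon)=\Theta\bigl(\varepsilon^{3/2}e^{\pi/\sqrt{2\varepsilon}}\bigr).
\]
\end{corollary}

\section{Asymptotically optimum convolutional codes}

Let $S=q^m$. The construction has parameters $\beta>0$ and
$v\in(0,\ln q)$, chosen in one of two ways.
\begin{itemize}
\item For Theorem \ref{T1}, $\beta$ minimizes $\Gamma$ and has
$\kappa(\beta)=\kappa_q$, and $v=\frac12+F(\beta)$. The equation
$\Gamma'(\beta)=0$ says that $\E\beta x^2=\frac12$ under $\gamma$. Thus
$v=-\E\ln\gamma(x)$ is the conditional entropy of $x$ given $u$.
\item For Theorem \ref{T2}, $\beta=\pi e/q$ and $v=\frac12\ln q$, as in the
proof of Corollary 1 of \cite{KY}.
\end{itemize}
The number $e^{-2v}/(2\beta)$ equals $G_\infty(q)$ in the first case and
$1/(2\pi e)$ in the second.

At depth $t$ we impose $c_t$ parity checks, where $c_t=0$ for $t\le m$ and
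$c_t=\lfloor2vt/\ln q\rfloor-\lfloor2v(t-1)/\ln q\rfloor$ for $t>m$. Put
$A_t=(c_1+\cdots+c_t)\ln q$, so that $2vn-3L\le A_n\le2vn$.

A word $(k_1,\ldots,k_n)$, $k_t\in\F_q^2$, drives a state
$\zeta_t\in\F_q^m$ with $\zeta_0=0$. Step $t\le m$ writes
$k_t^{(1)}+\lceil\sqrt q\,\rceil k_t^{(2)}$ into the $t$th coordinate of
the state. For $t>m$,
\[
(\zeta_t,\eta_t)=M_t(\zeta_{t-1},k_t),\qquad\eta_t\in\F_q^{c_t},
\]
where the $M_t$ are independent uniform $(m+c_t)\times(m+2)$ matrices. The
code $\mathcal C$ consists of the words whose syndromes $\eta_t$ all
vanish. It is a time-varying convolutional code; in the second case its
rate is $1/2$ apart from the first $m$ steps. A codeword prefix with zero
state can be padded with zeros, so $\Lambda(\mathcal C)$ has at most $S$
states.

Independently, draw uniform fractional parts $\vec u\in[0,1)^{2n}$ and
uniform targets $\eta_t^*\in\F_q^{c_t}$. A \emph{path} is a sequence of
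points $x_t\in[-q/2,q/2)^2$ with these fractional parts. It is
\emph{consistent} if the word $k_t=\lfloor x_t\rfloor\bmod q$ has syndromes
$\eta_t^*$. Let $\Xi$ be the minimum of $12n$ and of $\beta\|\vec x\|^2$
over the consistent paths of length $n$.

\begin{lemma}\label{Lavg}
If $\E\Xi<3n/2$, then some code of the ensemble satisfies
\[
G(\Lambda(\mathcal C))\le\frac{e^{-2v}}{2\beta}\cdot\frac{\E\Xi}{n}\cdot e^{3L/n}.
\]
\end{lemma}

To estimate $\Xi$ we use the path metric
\begin{equation}\label{W}
W_t=-\ln\gamma(x_1,\ldots,x_t)-A_t,
\end{equation}
for which
\begin{equation}\label{dist}
\beta\|\vec x\|^2\le W_n+\sum_{i=1}^{2n}\bigl(v-\ln\theta(u_i)\bigr).
\end{equation}

Fix an interval $I_0\subset[\ln L,w]$ containing $L/2$. A \emph{list of
level $\ell$} at depth $t$ is a set of distinct states $\zeta$ with labels
$y(\zeta)\in I_0$ such that
\[
1/L\le\sum_\zeta e^{-y(\zeta)}\le2/L
\]
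and each $\zeta$ is reached by a consistent path with
$W_t\le\ell+y(\zeta)$. At depth $m$ every state is reached by a path whose
coordinates are at most $\lceil\sqrt q\,\rceil$ in absolute value. Such a
path has $W_m=O(L)$. Giving the label $L/2$ to $\lceil e^{L/2}/L\rceil$
states, we get an initial list of level $O(L)$.

We renew the list after each of $\lceil L\rceil$ blocks of $N$ steps, so
$n=m+\lceil L\rceil N$. To describe one block, condition on $\vec u$ and on
all earlier matrices and targets, and number its depths $0,\ldots,N$.
Choose $\lambda\ge0$ and intervals $I_1\subset I_0\subset I$. A path of the
block is a state $\zeta$ of the list followed by $x_1,\ldots,x_N$. Its
\emph{position} is
\[
V_t=y(\zeta)+W_t-W_0-\lambda t.
\]
It is \emph{admissible} if $V_t\in I$ for all $t$ and $V_N\in I_1$. Put
\[
Z=\sum e^{-V_N},\qquad Z'=\sum e^{-(V_N+V'_N)/2}.
\]
The first sum is over the admissible consistent paths. The second is over
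the ordered pairs of distinct such paths with the same final state.

When the $x_t$ are drawn independently from $\gamma$ given $\vec u$, the
position is a random walk. For this walk and $y\in I$ define
\[
P_{s,t}\phi(y)=e^{\lambda(t-s)}\,
\E\bigl[\phi(V_t)\one\{V_s,\ldots,V_t\in I\}\mid V_s=y\bigr].
\]

\begin{lemma}\label{Lblock}
Suppose that $P_{0,N}\one_{I_1}\ge e^{-J}$ on $I_0$ and that
$I_1-J-\ln4\subset I_0$. If the block starts with a list of level $\ell$,
it ends with a list of level $\ell+\lambda N+J+\ln4$, except with
probability at most $4L^2e^{2J}\,\Var Z+4Le^J\,\E Z'$.
\end{lemma}

For Theorem \ref{T1} the block length is a large multiple of $L^2$. For
Theorem \ref{T2} it is about $L^3$, and in each block we narrow the strip
$I$ until the renewal succeeds. The expected narrowing is bounded, which
gives the remainder $O(L^{-3})$.

\section{Comparison with search results}

Table \ref{tab} compares (\ref{main}), with its remainder dropped, with the
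best time-invariant codes found in \cite{KY}. It is only an illustration:
these values of $S$ and $q$ are small, and we have not estimated $C$ or
$S_0$. It does indicate that the term $3\ln L$ matters at practical sizes.

\begin{table}[ht]
\caption{NSM of the codes of \cite{KY} and two approximations}
\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
$S$&$q$&search&$(1+\pi^2/(2w^2))/(2\pi e)$&$(1+\pi^2/(2L^2))/(2\pi e)$\\\hline
25&5&0.0642&0.0649&0.0864\\\hline
81&3&0.0626&0.0623&0.0735\\\hline
125&5&0.0622&0.0617&0.0709\\\hline
243&3&0.0617&0.0611&0.0681\\\hline
625&5&0.0613&0.0605&0.0655\\\hline
\end{tabular}
\end{center}
\end{table}

We do not show that time-invariant codes achieve (\ref{main}). Our lower
bounds concern lattices and their trellises; they do not cover non-lattice
quantizers or other search methods. We know no closed form for $\kappa_q$.

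\section*{Appendix}

Below, $L$ is large and $C,c$ are positive constants that may change from
line to line. They are absolute in the proof of Theorem \ref{T2}.

\medskip
{\bf Comments on the definition of $G_\infty(q)$.}

The function $g(s,x)$ of \cite{KY} is $\theta(x)/q$ with $\beta=-s$. The
equation defining $d_0$ there is $\Gamma'(1/(2d_0))=0$. With $g$ evaluated
at $s=-1/(2d_0)$ (the printed formula for $R_0$ omits the minus sign), the
constant $d_0q^{2(R_0-1)}$ equals $\Gamma(1/(2d_0))$. So $G_\infty(q)$ is
the smallest value provided by that theorem.

\medskip
{\bf Proof of Lemma \ref{Lavg}.}

Fix matrices for which the conditional mean of $\Xi$ is at most $\E\Xi$.
Then $\Xi<3n$ with probability greater than $1/2$. The syndrome map is
onto, since otherwise at least half of the targets would have no consistent
path. Hence $\det\Lambda(\mathcal C)=e^{A_n}$. Moreover,
$(\vec u,\vec\eta^*)$ describes a uniform point of the torus
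$\R^{2n}/\Lambda(\mathcal C)$, and the shortest consistent path is its
quantization error. The set $\{\Xi<3n\}$ fills more than half of the torus,
so every point is a sum of two of its points. By the triangle inequality
the truncation at $12n$ is never active. The bound now follows from the
definition of the NSM and $A_n\ge2vn-3L$. \done

{\bf Proof of Lemma \ref{Lblock}.}

Each path is consistent with probability $e^{-(A_N-A_0)}$. Therefore
\[
\E Z=\sum_\zeta e^{-y(\zeta)}P_{0,N}\one_{I_1}(y(\zeta))\ge e^{-J}/L.
\]
By the Chebyshev and Markov inequalities, $Z\ge\E Z/2$ and $Z'\le\E Z/4$
outside an event of the stated probability. For each final state keep one
admissible consistent path with the least $V_N$. The discarded paths
contribute at most $Z'$ to $Z$, so the kept ones contribute at least
$e^{-J}/(4L)$. Label them by $y=V_N-J-\ln4\in I_0$. Then
$\sum e^{-y}\ge1/L$. Each term is at most $1/L$, so deleting states brings
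the sum into $[1/L,2/L]$. \done

{\bf An expansion of the second moments.}

For two paths of a block, a \emph{meeting} is a maximal integer interval
$[s,t]$, possibly a single point, such that the states agree at depth $s$
and $x_i=x_i'$ for $s<i\le t$. These steps $i$ are called \emph{shared}.
Different meetings are disjoint. A \emph{pattern} is a nonempty family of
disjoint intervals $[s_1,t_1],\ldots,[s_j,t_j]$ in $[0,N]$, in increasing
order. Introduce the opening and closing factors
\[
\mathsf O_s=S^{-1}e^{(V_s+V_s')/2},\qquad
\mathsf C_t=e^{-(V_t+V_t')/2}.
\]
The \emph{weight} of a pattern is
\begin{equation}\label{weight}
\sum e^{-V_0-V_0'\one\{s_1>0\}}\prod_{i=1}^Ne^\lambda\gamma(x_i)
\prod_{i\text{ not shared}}e^\lambda\gamma(x_i')
\prod_{l:\,s_l>0}\mathsf O_{s_l}\prod_{l=1}^j\mathsf C_{t_l}.
\end{equation}
The sum is over the pairs of admissible paths that agree at the shared
steps and, if $s_1=0$, have the same initial state.

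\begin{lemma}\label{Lpat}
$\Var Z$ is at most the total weight of all patterns. $\E Z'$ is at most
the total weight of the patterns with $s_j>0$ and $t_j=N$, computed without
the factor $\mathsf C_N$.
\end{lemma}

\emph{Proof.} Expose the pairs $(M_i,\eta^*_i)$ in order. At a shared step,
both paths pass the checks with probability $q^{-c_i}$. At any other step,
$M_i$ maps the nonzero difference of its two inputs to a uniform vector.
Both paths then pass with probability $q^{-2c_i}$, and they pass and enter
the same state with probability $q^{-2c_i}/S$. So the probability that both
are consistent, with a prescribed family of meetings, is at most
\[
e^{-2(A_N-A_0)}\prod_le^{A_{t_l}-A_{s_l}}S^{-\one\{s_l>0\}}.
\]
Multiply by $e^{-V_N-V_N'}$ and sum over the pairs. The empty family
contributes at most $(\E Z)^2$. On a meeting the positions have equal
increments, and
\[
e^{A_t-A_s}\prod_{s<i\le t}e^\lambda\gamma(x_i')=e^{V'_s-V'_t}
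=e^{(V_s+V_s')/2}\,\mathsf C_t.
\]
This gives (\ref{weight}); when $s_1=0$, use $V_0=V_0'$. For a pair counted
in $Z'$ the last meeting is $[s,N]$ with $s>0$, and its term is
$e^{-V_N-V_N'}/\mathsf C_N$. \done

{\bf A density bound for arbitrary lattices.}

In the two lower bounds, $\Lambda$ is a given lattice with at most $S$
states and $\vec x$ is uniform on its Voronoi region. There we put
$A_t=\ln\det\Lambda^t$, $A_0=0$, and define $W_t$ by (\ref{W}). Note that
$\Lambda^t$ is a lattice, because it spans $\R^{2t}$ and contains the
discrete group $\Lambda_t$ with finite index. A direct sum of copies of
$\Lambda$ has the same NSM and at most $S$ states. So we may take $n$
arbitrarily large and divisible by any given integer.

\begin{lemma}\label{Ldens}
For $s<t$, the density $f_{s,t}$ of $(x_{s+1},\ldots,x_t)$ is at most
$Se^{-(A_t-A_s)}$ almost everywhere.
\end{lemma}

\emph{Proof.} The intersection of $\Lambda^t$ with the space of the first
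$s$ pairs contains $\Lambda_s$. It therefore has full rank there and
determinant at most $Se^{A_s}$. Hence the projection $\Lambda'$ of
$\Lambda^t$ on the pairs $s+1,\ldots,t$ is a lattice with
$\det\Lambda'\ge e^{A_t-A_s}/S$. Since $\vec x$ is uniform modulo
$\Lambda$, its projection is uniform modulo $\Lambda'$. Thus the translates
of $f_{s,t}$ by $\Lambda'$ sum to $1/\det\Lambda'$. \done

{\bf Proof of Theorem \ref{T1}.}

Fix $T\ge1$ and $0<\delta<1/20$, and let $N=\lceil TL^2\rceil$. We take
limits in the order $L\to\infty$, $T\to\infty$, $\delta\to0$.

\emph{Brownian approximation.} Let $\beta$ be fixed or converge to a
positive limit, at which $\sigma,\tau$ are evaluated. Draw
$x_1,\ldots,x_N$ independently from $\gamma$, and put
\[
\xi_t=-\ln\gamma(x_t)+\E\ln\gamma(x_t),\quad X_t=\sum_{i\le t}\xi_i,\quad
\mu_t=\E(\xi_t\mid\vec u),\quad\nu_t=\Var(\xi_t\mid\vec u).
\]
Let $\hat X\in C[0,T]$ interpolate linearly the points $(Tt/N,X_t/L)$. The
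$\mu_t$ are i.i.d., bounded and centered, with variance tending to
$2\tau^2$. Given $\vec u$, the $\xi_t-\mu_t$ are independent, bounded and
centered. Also $\max_{t\le N}|\sum_{i\le t}\nu_i-2\sigma^2t|=o(L^2)$ in
probability. Apply the invariance principle for triangular arrays to each
of the two parts. It follows that $\vec u$ and $B'$ can be coupled so that
the Prokhorov distance between
\begin{equation}\label{inv}
\mathrm{Law}(\hat X\mid\vec u)\quad\text{and}\quad
\mathrm{Law}\bigl(\sqrt2(\sigma B+\tau B')\mid B'\bigr)
\end{equation}
tends to zero in probability. By scaling, the limits (\ref{lv}) for the
process $\sqrt2(\sigma B+\tau B')$ equal
$2\sigma^2\Upsilon(\tau/\sigma)/|I|^2$.

\emph{Upper bound.} Rounding $S$ down to a power of $q$ changes $L$ by
$O(1)$, so let $S=q^m$. In Section III take $\lambda=0$ and
\[
I=[\delta L,L-\delta L],\qquad I_0=[L/4,3L/4],\qquad I_1=[L/3,2L/3].
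\]
Define a function of the fractional parts in the block by
\[
J=-\ln\inf_{|y|\le L/4}
\Pr\Bigl(\max_{t\le N}|y+X_t|\le(\tfrac12-2\delta)L,\
|y+X_N|\le L/8\Bigm|\vec u\Bigr).
\]
Since $|V_t-V_0-X_t|\le\ln q$, we have $P_{0,N}\one_{I_1}\ge e^{-J}$ on
$I_0$. We claim that, with constants depending on $q$ and $T$,
\begin{equation}\label{Jtail}
\Pr(J>z)\le Ce^{-c\sqrt z},\qquad0\le z\le\sqrt L.
\end{equation}

Cut the block into $r$ pieces of nearly equal length, where
$r_0\le r\le\sqrt L$ and $r_0$ is a large constant. Call a piece good if
the partial sums of $\mu_t$ over it stay within $\pm L/32$, and the sum $Q$
of $\nu_t$ over it is at least $\sigma^2$ times its length. By Hoeffding's
maximal inequality, all pieces are good except with probability
$Cre^{-cr}$.

Suppose the walk enters a good piece at a point $y$ with $|y|\le L/4$.
Multiply the conditional law of each step by $1-y(\xi_t-\mu_t)/Q$. This is a
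probability density, since $y/Q=O(r/L)$. It changes the mean of the step to
$\mu_t-y\nu_t/Q$. The mean position now stays within $\pm9L/32$ and ends
within $\pm L/32$. The total variance is at most $CL^2/r$. By Kolmogorov's
inequality, with probability at least $1/2$ the walk stays within
$\pm5L/16$ and ends within $\pm L/16$. Under the original law the
likelihood ratio has second moment
$\prod(1+y^2\nu_t/Q^2)\le e^{y^2/Q}\le e^{Cr}$. By the Cauchy--Schwarz
inequality the same event has original probability at least $e^{-Cr}/4$.
Thus $J\le Cr^2$ when all pieces are good, and (\ref{Jtail}) follows.

For fixed $R$, use (\ref{inv}) to compare $\min(J,R)$ with the second
quantity in (\ref{lv}), taking centered intervals of half-lengths
$\frac12-3\delta$, $\frac14$, $\frac1{16}$. By (\ref{Jtail}) we may then
let $R\to\infty$. This gives
\begin{equation}\label{Jmean}
\limsup_{T\to\infty}\ \limsup_{L\to\infty}\
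T^{-1}\E\min(J,\sqrt L)\le\kappa_q/(1-6\delta)^2.
\end{equation}

Every factor $\mathsf O_s$ or $\mathsf C_t$ is at most $e^{-\delta L}$, and
every meeting in Lemma \ref{Lpat} carries at least one of them. There are
at most $(N+1)^{2j}$ patterns with $j$ meetings. Hence $\Var Z$ and $\E Z'$
are at most $e^{-\delta L/2}$. By Lemma \ref{Lblock} and (\ref{Jtail}),
with probability $1-o(L^{-2})$ every block has $J\le\sqrt L$ and renews the
list, raising its level by $J+\ln4$. The summands in (\ref{dist}) are
bounded and have mean $1/2$. Therefore
\[
\frac{\E\Xi}{n}\le1+\frac{\E\min(J,\sqrt L)+C_q}{N}+o(L^{-2}),
\]
where $C_q$ depends only on $q$. Since $3L/n\le3/N$, Lemma \ref{Lavg} and
(\ref{Jmean}) give the upper bound.

\emph{Lower bound.} It suffices to consider a sequence of lattices
$\Lambda=\Lambda(\mathcal C)$ with $S\to\infty$ and
$G(\Lambda)\le G_\infty(q)(1+2\kappa_q/L^2)$. Since
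$q\Z^{2n}\subseteq\Lambda\subseteq\Z^{2n}$, the error $\vec x$ lies in
$[-q/2,q/2]^{2n}$ and its fractional part $\vec u$ is uniform. Use
(\ref{gamma}) with $\beta=n/\E\|\vec x\|^2$. Then
\[
\epsilon:=\E W_n/n=\ln\bigl(G(\Lambda)/\Gamma(\beta)\bigr),
\]
and $n\epsilon$ is the relative entropy of the law of $\vec x$ with respect
to $\gamma$. Thus $0\le\epsilon\le2\kappa_q/L^2$ and
$\Gamma(\beta)\to G_\infty(q)$. Passing to subsequences, we may assume that
$\beta$ tends to a minimizer $\beta_*$. Since
$G(\Lambda)\ge G_\infty(q)e^\epsilon$, it remains to show that
$\liminf\epsilon L^2\ge\kappa(\beta_*)$. Take $n\ge L^3$ divisible by $N$.

For fixed $t$ and decreasing $s$, the ratios
$(\gamma/f_{s,t})(x_{s+1},\ldots,x_t)$ form a nonnegative supermartingale
starting at $1$. By Lemma \ref{Ldens} they are at least $e^{W_s-W_t}/S$.
With $W_t^*=\max_{s\le t}W_s$, the maximal inequality gives
\[
\Pr(W_t^*-W_t>L+z)\le e^{-z},\qquad\text{hence}\qquad
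\E W_n^*\le n\epsilon+L+1\le Cn/L^2.
\]

Cut the time axis into blocks of length $N$. Let $\mathcal A_j$ be the
event that the oscillation (maximum minus minimum) of $W$ on block $j$ is
at most $(1+\delta)L$. It holds unless $W^*$ grows by more than
$\delta L/2$ in the block, or $W^*-W$ exceeds $L+\delta L/2$ there. So the
average of $\Pr(\mathcal A_j^c)$ over $j$ is at most
\begin{equation}\label{bad}
\frac Nn\cdot\frac{2\E W_n^*}{\delta L}+(N+1)e^{-\delta L/2}=o(1).
\end{equation}

Let $D_j$ be the relative entropy of the $j$th block of $\vec x$ with
respect to $\gamma$. As $\gamma$ is a product, $\sum_jD_j\le n\epsilon$.
Fix $R>0$ and put
$H_j=\min\{-\ln\Pr_\gamma(\mathcal A_j\mid\vec u),2R\}$. Then
$\E_\gamma\exp(H_j\one_{\mathcal A_j})\le2$, and the variational inequality
for relative entropy yields
\begin{equation}\label{DV}
D_j\ge\E H_j-2R\Pr(\mathcal A_j^c)-\ln2.
\end{equation}
The mean $\E H_j$ is the same under both laws, because $\vec u$ is uniform
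under both.

On a block, the increments of $W$ differ from those of $X$ by a
deterministic sequence, about which we know nothing. Let $a\in C[0,T]$ be
the corresponding shift of $\hat X$. For $\phi\in C[0,T]$ define
\[
\Psi(\phi)=-\ln\Pr\bigl(\text{the oscillation of }\sqrt2\sigma B+\phi
\text{ is at most }1+2\delta\bigr),
\]
and write $Y=\sqrt2\tau B'$. By (\ref{inv}), uniformly in $a$,
\[
\E H_j\ge\E\min\{\Psi(Y+a),2R\}-o(1).
\]
Centered Gaussian measures are symmetric and log-concave, so $\Psi$ is even
and convex. Consequently $\Psi(Y+a)$ and $\Psi(Y-a)$ have the same law, and
their sum is at least $2\Psi(Y)$. It follows that
\[
\E\min\{\Psi(Y+a),2R\}\ge\E\min\{\Psi(Y),R\}.
\]
Average (\ref{DV}) over $j$, use (\ref{bad}), and let $L\to\infty$ and then
$R\to\infty$. We get
\[
T\liminf\epsilon L^2\ge\E\Psi(Y)-\ln2.
\]
A function that starts at zero and has oscillation at most $1+2\delta$
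stays in one of $O(1/\delta)$ fixed intervals of length $1+3\delta$. The
first limit in (\ref{lv}) therefore gives
$\liminf_T\E\Psi(Y)/T\ge\kappa(\beta_*)/(1+3\delta)^2$. Let $\delta\to0$.
\done

{\bf Proof of the lower bound in Theorem \ref{T2}.}

Scale $\Lambda$ so that $\det\Lambda=(2\pi e)^n$. In this proof $\gamma$ in
(\ref{W}) is the standard normal density. Then
$\E W_n=n(2\pi eG(\Lambda)-1)$. Put
\[
\alpha=\frac12\ln\Bigl(1+\frac{\pi^2}{(w+2)^2}\Bigr)-\frac1{w^3}
=\frac{\pi^2}{2w^2}+O(L^{-3}),\qquad
U_t=W_t-\alpha t,\qquad I=[-w,0].
\]
We shall prove that $-\E U_n\le CnL^{-3}+CSw^{3/2}$. Dividing by $n$ and
letting $n\to\infty$ then gives the lower bound.

\emph{Step 1: last passage times.} For each level $z\in[U_n,0)$ there is a
last $s<n$ with $U_s>z$. Substituting $a=U_s-z$, we find
\begin{equation}\label{last}
-U_n\le\sum_{s=0}^{n-1}\int_0^\infty
\one\{a+U_t-U_s\le0\text{ for all }s<t\le n\}\,da.
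\end{equation}
On the event in (\ref{last}), the sequence $a+U_t-U_s$, $t>s$, either stays
in $I$ up to time $n$ or first leaves $I$ downwards. Stop it at time $n$ or
at this exit. By Lemma \ref{Ldens}, an event $\mathcal A$ determined by
$x_{s+1},\ldots,x_t$ satisfies
\begin{equation}\label{change}
\Pr(\mathcal A)\le S\,\E_\gamma[e^{W_t-W_s}\one_{\mathcal A}]
\le Se^{\alpha(t-s)}\E_\gamma[e^{a+U_t-U_s}\one_{\mathcal A}].
\end{equation}

Under $\gamma$ the increments of $U$ are independent, and each is a
standard exponential variable plus a constant depending on $t$. Let $K_t$
be convolution with the law of the $t$th increment. Define
\[
\rho_0=0,\qquad
\rho_t=e^\alpha K_t(\one_{(0,\infty)}+\one_I\rho_{t-1}).
\]
Thus $\rho_t$ is the density of $a+U_t-U_s$ on the paths that lie in $I$ at
times $s+1,\ldots,t-1$, weighted by $e^{\alpha(t-s)}$, integrated over
$a>0$ and summed over $s<t$. From (\ref{last}) and (\ref{change}),
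\begin{equation}\label{flux}
-\E U_n\le S\sum_{t=1}^n\int_{-\infty}^{-w}e^y\rho_t(y)\,dy
+S\int_Ie^y\rho_n(y)\,dy.
\end{equation}

\emph{Step 2: a contraction.} Whatever the constant in the increment, a
function $\varphi$ supported on $I$ satisfies
\[
\|K_t\varphi\|_2^2=\iint\tfrac12e^{-|y-z|}\varphi(y)\varphi(z)\,dy\,dz.
\]
On $I$ this kernel has the positive eigenfunction $\cos(k(y+w/2))$ with
eigenvalue $1/(1+k^2)$, where $0<k<\pi/w$ and $k\tan(kw/2)=1$. By Schur's
test this eigenvalue is its norm. Since $kw/2=\pi/2-\arctan k$, we have
$k\ge\pi/(w+2)$. Hence
\begin{equation}\label{contr}
\|e^\alpha K_t\varphi\|_2\le e^{-1/w^3}\|\varphi\|_2.
\end{equation}

\emph{Step 3: the energy inequality.} Define nonnegative functions by
\[
\varphi_0=0,\qquad\psi_t=e^\alpha K_t\varphi_{t-1},\qquad
\varphi_t=\one_I(\psi_t+e^\alpha-1).
\]
By induction, $\rho_t\le e^\alpha+\psi_t$ everywhere and
$\rho_t\le1+\varphi_t$ on $I$. We have
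$\|(e^\alpha-1)\one_I\|_2\le Cw^{-3/2}$. With (\ref{contr}), this shows
that $\|\varphi_t\|_2$ and $\|\psi_t\|_2$ are at most $Cw^{3/2}$ for all
$t$. Expanding the square and using (\ref{contr}) again, we get
\[
\|\varphi_t\|_2^2\le\|\one_I\psi_t\|_2^2+C
\le\|\varphi_{t-1}\|_2^2-\|\one_{I^c}\psi_t\|_2^2+C.
\]
Summing gives $\sum_{t\le n}\|\one_{I^c}\psi_t\|_2^2\le Cn$. By the
Cauchy--Schwarz inequality, the first term of (\ref{flux}) is at most
\[
Se^{-w}\sum_{t\le n}\bigl(e^\alpha+\|\one_{I^c}\psi_t\|_2\bigr)
\le CnSe^{-w}=CnL^{-3},
\]
and the second is at most $CSw^{3/2}$. \done

{\bf Proof of the upper bound in Theorem \ref{T2}.}

It suffices to treat $S=q^m$ with $q\ge3\ln L$. Indeed, a general $S$ can
be replaced by a prime in $[S/2,S]$, with $m=1$, which changes $w$ by
$O(1)$.

In Section III take $N=\lfloor L\rfloor^3$, and put
$N_1=\lfloor L\rfloor^2$. For an integer margin $0\le b\le5\ln L$ set
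\[
I=[b,w-b],\quad\lambda=\frac{\pi^2}{2|I|^2},\quad
I_0=[\delta L,w-\delta L],\quad I_1=[2\delta L,w-2\delta L].
\]
The absolute constant $\delta\in(0,1/4)$ is chosen in Step 2. All estimates
are conditional on $\vec u$ and uniform in $\vec u$, $q$ and $b$.

\emph{Step 1: the increments.} Poisson summation gives
\[
\sum_{y\in u+\Z}e^{-\beta y^2}
=\sqrt{\pi/\beta}\sum_{j\in\Z}e^{-\pi^2j^2/\beta}\cos(2\pi ju).
\]
Here $\pi^2/\beta>1.1q$, and $\beta y^2>2q$ for $|y|\ge q/2$. This identity
and its first two derivatives in $\beta$ show that, for one coordinate and
with errors $O(e^{-q})=O(L^{-3})$,
\begin{equation}\label{pois}
\ln\theta(u)\approx v-\tfrac12,\qquad
\E\beta x^2\approx\tfrac12,\qquad\E(\beta x^2)^2\approx\tfrac34.
\end{equation}
So an increment $\xi=V_t-V_{t-1}=\beta\|x_t\|^2-1-\lambda+O(L^{-3})$
satisfies
\[
\xi\ge-2,\qquad\E\xi=O(L^{-2}),\qquad\E\xi^2=1+O(L^{-3}).
\]

Add to $x_t$ a uniform point of $[-\frac12,\frac12)^2$. This changes
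$\beta\|x_t\|^2$ by $O(1)$. The resulting density is within constant
factors of $(\beta/\pi)e^{-\beta\|x\|^2}$ on its support, and the support
contains the disk $\beta\|x\|^2\le2q$. Hence $\Pr(\xi>z)\le Ce^{-z}$ for
$z\ge0$, and $\Pr(\xi>z)\ge ce^{-z}$ for $0\le z\le q$. For either sign it
follows that
\[
\E(\pm\xi-z)^+\le C\Pr(\pm\xi>z)+CL^{-3},\qquad z\ge0.
\]
Sum this over the possible exit times. We obtain that a walk made of at
most $N_1$ of these increments, or of their negatives, has expected
overshoot at most $C$ at its first exit from a closed half-line or
interval. (The overshoot is zero if there is no exit.)

\emph{Step 2: the walk in the strip.} We use standard ballot-type
arguments. Let $X_1,\ldots,X_r$, $1\le r\le N_1$, be such a walk from zero.
For $y\ge0$ let $\mathcal A=\{\min_{i\le r}X_i\ge-y\}$. The total drift is
$O(1)$, so optional stopping gives
$\E[X_r^+\one_{\mathcal A}]\le\E[(y+X_r)\one_{\mathcal A}]\le y+C$. Both
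$X_r^+$ and $\one_{\mathcal A}$ are nondecreasing in each step. By Harris's
inequality the left side is at least $\E X_r^+\Pr(\mathcal A)$. Also
$\E X_r^+\ge c\sqrt r$, by H\"older's inequality and the bounds
$\E X_r^2\ge cr$, $\E X_r^4\le Cr^2$, $|\E X_r|\le C\sqrt r/L$. Thus
\begin{equation}\label{ballot}
\Pr(\mathcal A)\le C(1+y)/\sqrt r.
\end{equation}

For $y\in I$ let $d(y)=1+\mathrm{dist}(y,I^c)$. We claim that for $y,z\in I$
and $0\le s\le t\le N$,
\begin{equation}\label{heat}
P_{s,t}d\le Cd,\qquad
P_{s,t}\one_{[z,z+1]}(y)\le
\frac{C\,d(y)d(z)}{(1+\min\{t-s,N_1\})^{3/2}}.
\end{equation}

First let $r=t-s\le N_1$, so that $e^{\lambda r}\le C$. The second bound is
trivial for $r<3$. Otherwise split the steps into three nearly equal parts.
The first part must not cross the end of $I$ nearest to $y$. The last part,
read backwards, must not move by more than $d(z)$ towards the end nearest
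to $z$. Apply (\ref{ballot}) to each. Given these two parts, the sum of the
middle part must lie in a prescribed unit interval. By the Berry--Esseen
theorem this has probability at most $C/\sqrt r$. The second bound follows
for $r\le N_1$.

Next put $h(y)=\sin(\pi(y-b)/|I|)$ for $y\in\R$. Since $h''=-2\lambda h$,
Taylor's formula gives $e^\lambda\E h(y+\xi)=h(y)+O(L^{-3})$. At the exit
from $I$, $|h|$ is at most $\pi/|I|$ times the overshoot. Optional stopping
and (\ref{ballot}) give a constant $C_1$ such that, on $I$,
\[
|P_{s,s+r}h-h|\le C_1/L\quad(r\le N_1),\qquad
P_{s,s+N_1}1\le C_1(h+1/L).
\]
For $h_\pm=h\pm2C_1/L$ these inequalities imply
\[
P_{s,s+N_1}h_+\le(1+2C_1^2/L)h_+,\qquad
P_{s,s+N_1}h_-\ge(1-2C_1^2/L)h_-,
\]
and $P_{s,s+r}h_+\le Ch_+$ for $r\le N_1$. Iterate at most
$\lfloor L\rfloor$ times. Since $d$ is comparable to $Lh_+$, we get the
first bound in (\ref{heat}). The second bound for $t-s>N_1$ then follows
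from $P_{s,t}=P_{s,t-N_1}P_{t-N_1,t}$.

The iteration also gives $P_{0,N}h(y)\ge c\,d(y)/L$ when $d(y)\ge\sqrt L$.
By (\ref{heat}), end points outside $I_1$ contribute at most
$C\delta^3d(y)/L$ to this, with $C$ independent of $\delta$. Fix $\delta$
so small that $C\delta^3\le c/2$. Then for an absolute constant $J\ge0$,
\begin{equation}\label{first}
P_{0,N}\one_{I_1}\ge e^{-J}\quad\text{on }I_0.
\end{equation}

\emph{Step 3: the sum over patterns.} Put $p(r)=L^{-8/3}$ for $0\le r<N_1$
and $p(r)=L^{-3}$ for $N_1\le r\le N$. Direct summation, with H\"older's
inequality for the last sum, gives for all $R\le N$
\begin{equation}\label{psum}
\sum_rp(r)\le C,\qquad\sum_rp(r)^2\le CL^{-3},\qquad
\sum_{r\le R}p(r)p(R-r)^2\le CL^{-6}.
\end{equation}
If $|y-z|\ge\delta L/3$, then
\begin{equation}\label{far}
P_{s,t}\one_{[z,z+1]}(y)\le C\,d(y)d(z)\,p(t-s).
\end{equation}
For $t-s\ge L^{16/9}$ this follows from (\ref{heat}). For shorter times,
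the Chernoff bound with parameter $L^{-8/9}$ bounds the left side by
$C\exp(-cL^{1/9})$.

On $I$ define $f(y)=e^{-(w-b-y)/4}$, $g(y)=e^{-(y-b)/4}$ and
$\chi=\one_{I_0}$. All three are at most $1$. With $P=P_{s,t}$ and
$p=p(t-s)$ we have, pointwise on $I$,
\begin{equation}\label{ops}
f\,Pg,\ g\,Pf\le Cp,\qquad
\chi\,Pf,\ \chi\,Pg\le CLp,\qquad
f\,P\chi,\ g\,P\chi\le CL^2p.
\end{equation}
To see this, sum (\ref{far}) over unit intervals. The functions $fd$ and
$gd$ have bounded maxima and sums, while $\chi d$ has maximum $O(L)$ and
sum $O(L^2)$. For the remaining $z$, those with $|y-z|<\delta L/3$, the
product of the two functions involved is at most $e^{-cL}$, and $P1\le CL$.

The opening and closing factors are
\[
\mathsf O_s=L^3e^{-b}f(V_s)^2f(V_s')^2,\qquad
\mathsf C_t=e^{-b}g(V_t)^2g(V_t')^2.
\]
A pattern divides the block into meetings and gaps. In (\ref{weight}), the
two positions evolve independently by $P$ across a gap. Across a meeting,
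$V$ evolves by $P$ and $V'$ copies its increments. At each end of a
meeting, give one factor $f$ or $g$ for each position to the adjacent gap,
and one factor for $V$ to the meeting itself. Bound the unused factors by
$1$. Now evaluate the sum from right to left, taking suprema over the
positions at the division points. By (\ref{ops}) and
$\sum e^{-y(\zeta)}\le2/L$, a piece of length $r$ contributes at most the
following.
\begin{center}
\begin{tabular}{ll}
meeting starting at $0$&$Ce^{-b}p(r)$\\
gap before a meeting, initial or not&$Cp(r)^2$\\
meeting with both factors&$CL^3e^{-2b}p(r)$\\
final gap, possibly of length $0$, in $\Var Z$&$CL^4p(r)^2$\\
last meeting in $\E Z'$&$CL^5e^{-b}p(r)$
\end{tabular}
\end{center}

Sum over the point dividing the last two pieces by the third bound in
(\ref{psum}), and over all earlier lengths by the first two. An earlier gap
together with the following meeting gives a factor $Ce^{-2b}$, and an
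earlier meeting starting at $0$ gives $Ce^{-b}$. The series over the number
of meetings is therefore geometric with ratio at most $1/2$ once $b$
is at least an absolute constant $b_0$. We obtain
\[
\Var Z\le Ce^{-b}L^4L^{-6}=Ce^{-b}L^{-2},\qquad
\E Z'\le Ce^{-b}L^5L^{-6}=Ce^{-b}L^{-1}.
\]

\emph{Step 4: joining the blocks.} Apply Lemma \ref{Lblock} with
(\ref{first}). For each integer $b_0\le b\le5\ln L$, except with
conditional probability $Ce^{-b}$, the block renews the list and raises its
level by at most
\[
\frac{\pi^2N}{2(w-2b)^2}+C\le\frac{\pi^2N}{2w^2}+C(1+b).
\]
The definition of a list does not involve $b$, so in each block we may use
the least $b$ that succeeds. This $b$ has an exponential tail and hence a
bounded mean. The probability that in some block no $b$ succeeds is
$O(L^{-4})$. The initial level and the final labels are $O(L)$, and $n$ is
of order $L^4$. By (\ref{dist}) and (\ref{pois}),
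\[
\frac{\E\Xi}{n}\le1+\frac{\pi^2}{2w^2}+O(L^{-3}).
\]
Lemma \ref{Lavg} completes the proof, since $3L/n=O(L^{-3})$. \done

{\bf Proof of Corollary \ref{Cor}.}

Formula (\ref{main}) says that $2\pi eG^*(S)-1=\pi^2/(2(w+O(1))^2)$. As
$G^*$ is nonincreasing, $S(\varepsilon)\to\infty$ when $\varepsilon\to0$.
Applying the formula at $S(\varepsilon)$ and at $S(\varepsilon)-1$, we find
that $L=\ln S(\varepsilon)$ satisfies
$L+3\ln L=\pi/\sqrt{2\varepsilon}+O(1)$. Therefore
$L=\pi/\sqrt{2\varepsilon}+\frac32\ln\varepsilon+O(1)$. \done

\begin{thebibliography}{99}
\bibitem{ZF} R. Zamir and M. Feder, ``On lattice quantization noise,''
\emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{ELZ} U. Erez, S. Litsyn, and R. Zamir, ``Lattices which are good
for (almost) everything,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{LLLB} L. Liu, S. Lyu, C. Ling, and B. Bai, ``On the quantization
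goodness of polar lattices,'' arXiv:2405.04051.
\bibitem{Ord} O. Ordentlich, ``The Voronoi spherical CDF for lattices and
linear codes: New bounds for quantization and coding,'' arXiv:2506.19791.
\bibitem{KY} B. D. Kudryashov and K. V. Yurkov, ``Linear code-based vector
quantization for independent random variables,'' arXiv:0805.2379.
\bibitem{VO} A. J. Viterbi and J. K. Omura, ``Trellis encoding of
memoryless discrete-time sources with a fidelity criterion,'' \emph{IEEE
Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{For} G. D. Forney, Jr., ``Density/length profiles and trellis
complexity of lattices,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{TB} V. Tarokh and I. F. Blake, ``Trellis complexity versus the
coding gain of lattices I, II,'' \emph{IEEE Trans. Inf. Theory}, vol. 42,
1996.
\bibitem{ZK} F. Zhou and B. M. Kurkoski, ``Construction D$'$ lattices for
power-constrained communications,'' arXiv:2103.08263.
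\bibitem{BD} E. Brunet and B. Derrida, ``Shift in the velocity of a front
due to a cutoff,'' \emph{Phys. Rev. E}, vol. 56, 1997.
\bibitem{BG} J. B\'erard and J.-B. Gou\'er\'e, ``Brunet--Derrida behavior
of branching-selection particle systems on the line,'' \emph{Comm. Math.
Phys.}, vol. 298, 2010.
\bibitem{BDMM} E. Brunet, B. Derrida, A. H. Mueller, and S. Munier,
``Phenomenological theory giving the full statistics of the position of
fluctuating pulled fronts,'' \emph{Phys. Rev. E}, vol. 73, 2006.
\bibitem{BBS} J. Berestycki, N. Berestycki, and J. Schweinsberg, ``The
genealogy of branching Brownian motion with absorption,'' \emph{Ann.
Probab.}, vol. 41, 2013.
\bibitem{Mai} P. Maillard, ``Speed and fluctuations of $N$-particle
branching Brownian motion with spatial selection,'' \emph{Probab. Theory
Related Fields}, vol. 166, 2016.
\bibitem{Pem} R. Pemantle, ``Search cost for a nearly optimal path in a
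binary tree,'' \emph{Ann. Appl. Probab.}, vol. 19, 2009.
\bibitem{DL} S. Dereich and M. A. Lifshits, ``Probabilities of randomly
centered small balls and quantization in Banach spaces,'' \emph{Ann.
Probab.}, vol. 33, 2005.
\bibitem{Lv} Y. Lv, ``Brownian motion between two random trajectories,''
\emph{Markov Process. Related Fields}, vol. 25, 2019; arXiv:1802.03876.
\end{thebibliography}
\end{document}
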